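# A Tight $T^{1-1/n}$ Bound on Global Monitoring for Independent Agents with Monotone Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that run separate anytime algorithms can stop as well as a central controller if they pool their observations at each of $T$ time steps. We determine how many of these synchronizations are needed in the worst case. Suppose that $n\ge2$ agents evolve independently, that local monitoring is free, and that utility is nonnegative and nondecreasing in each agent's quality. We prove that $O(n^6\varepsilon^{-4}T^{1-1/n})$ expected synchronizations suffice to obtain a $1-\varepsilon$ fraction of the centralized optimum. The bound does not depend on the number of quality levels and needs no Markov assumption. For fixed $n$ and $\varepsilon$ it is tight up to a constant factor. If independence or monotonicity is dropped, two agents can need $\Omega(T)$ synchronizations. For tabulated Markov instances, a policy meeting the bound can be computed in expected polynomial time in the real-number model.

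**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** meta-level control, optimal stopping, communication, Dec-MDP

## 1. INTRODUCTION

An anytime algorithm can be interrupted at any moment, so someone must choose the moment [10, 16]. For a single agent this is an optimal stopping problem, which can be solved from the algorithm's performance profile [13]. In a team, no member sees enough to apply the optimal rule. Both the value of stopping now and the value of waiting depend on the progress of the others.

Carlin and Zilberstein formalized this situation as the decentralized monitoring problem [7]. Their agents may pay for *global monitoring*, a synchronization that reveals every agent's progress. They showed that optimizing the monitoring policy is NP-hard and solved two-agent instances by bilinear programming. Their analysis leaves open a more basic question: how much global monitoring does a team need in order to decide as well as a single, fully informed agent?

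Communication complexity suggests an answer. If $n$ parties hold independent subsets of $\{1,\dots,T\}$, they can decide whether the subsets share an element with about $T^{1-1/n}$ bits [2, 11]. So *in hindsight*, independent agents can cheaply find a time at which all of them were doing well. Stopping appears much harder. An opportunity must be recognized while it lasts. It must also be compared with the value of waiting, which is a recursion of depth $T$ over all the private histories and need not inherit any structure from the utility.

In this paper we show that the same exponent nevertheless governs stopping. Assume independent agents, free local monitoring, and a nonnegative utility that is nondecreasing in each quality. For fixed $n$ and $\varepsilon$, the worst-case expected number of synchronizations needed for a $1-\varepsilon$ fraction of the centralized optimum is
$$\Theta(T^{1-1/n})$$
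(Theorems 1 and 3). For two agents this is $\Theta(\sqrt T)$, however complicated their private information is. Neither independence nor monotonicity can be removed (Theorem 2). In the tabulated Markov model of [7], the policy can be computed offline with polynomially many expected real-number operations (Theorem 4). Versions with additive error cover hidden qualities and other bounded utilities (Theorem 5). Throughout, as in [7], we count synchronizations and not the bits they carry.

The proof replaces the value of waiting by forecasts of simple hindsight events. The agents then monitor their beliefs about a conversation that *would* settle those events after the run. That conversation never takes place, but the information it would reveal bounds the number of real synchronizations.

## 2. DECENTRALIZED MONITORING

We use the global monitoring model of [7, Section 4], extended to arbitrary private observations.

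*Definition 1.* A *monitoring problem* with $n\ge2$ agents and horizon $T\ge2$ has the following components.

- Agent $i$ receives one finite-valued observation at each time $t=1,\dots,T$. Its whole sequence is $\omega_i$, and $\omega=(\omega_1,\dots,\omega_n)$ has a commonly known law.
- $\mathcal F^i_t$ is generated by agent $i$'s observations through time $t$, and $\mathcal F_t$ by those of all agents. $\mathcal F_0$ is trivial.
- The *quality* $q_i^t$ is a real $\mathcal F_t^i$-measurable variable.
- The *utility* $U_t\ge0$ is $\mathcal F_t$-measurable. It is *monotone* if $U_t=U(\vec q^{\,t},t)$, with $U(\cdot,t)$ nondecreasing in each coordinate. The dependence on $t$ is unrestricted.

Except in Theorem 2(b), the sequences $\omega_1,\dots,\omega_n$ are **independent**. Observations within one sequence may be dependent in any way. We discard histories of probability zero.

At each step the agents first receive their observations. Any agent may then call a *synchronization*, after which everyone knows the joint history so far. Finally, any agent may stop the team. Stopping is forced at time $T$. Policies may use shared or private coins.

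We write $\sigma$ for a policy's stopping time and $N$ for its number of synchronizations. The benchmark is the *centralized optimum*
$$V=\max_\tau \mathbb E\,U_\tau ,$$
where $\tau$ ranges over the stopping times of $(\mathcal F_t)$ with values in $\{1,\dots,T\}$.

A problem is *Markov* if each agent observes only its quality, and that quality is a Markov chain. In [7] problems are Markov and a synchronization reveals only the current quality vector. Theorem 4 treats this weaker form of synchronization.

We write $I$ for mutual information in nats, $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\mathcal L(\cdot\mid\cdot)$ for a conditional law.

## 3. THE NEED FOR GLOBAL MONITORING

We begin with lower bounds. They rest on the fact that a team is unlikely to stop at an event that no member can detect alone.

**LEMMA 1.** *Suppose that events $M_t\in\mathcal F_t$ satisfy $\Pr(M_t\mid \mathcal F_{t-1}\vee\mathcal F_t^i)\le\beta$ for all $i$ and $t$. Then every policy has $\Pr(M_\sigma)\le n\beta(\mathbb EN+1)$. Independence is not required.*

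PROOF. Fix the coins. Call agent $i$ *active* at $t$ if the run reaches $t$ and the agent either calls a synchronization or would stop if nobody called one. This event belongs to $\mathcal F_{t-1}\vee\mathcal F_t^i$. Some agent is active at time $\sigma$, and at most $N+1$ times have an active agent. Hence
$$\Pr(M_\sigma)\le\sum_{i,t}\Pr(i\text{ active at }t,\ M_t)\le \beta\sum_{i,t}\Pr(i\text{ active at }t)\le n\beta(\mathbb EN+1).\qquad\square$$

The next theorem uses the two forms of utility from the experiments of [7].

**THEOREM 1.** *For $T\ge\ln(4n)$ there are Markov problems, with qualities that never decrease, having the following properties.*

*(a) The utility is $\min_iq_i-t$, we have $V\ge1-1/e$, and every policy satisfies $\mathbb EU_\sigma\le n(\mathbb EN+1)/T^{1-1/n}$.*

*(b) The utility is $\sum_iq_i-nt$, and every policy with $\mathbb EU_\sigma\ge(1-\frac1{2n})V$ satisfies $\mathbb EN+1\ge T^{1-1/n}/(4n\ln 4n)$.*

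PROOF. Let $q_i^t=t+b_i^t$, where the $b_i^t$ are independent bits of mean $\mu$. Let $M_t$ be the event that all $n$ bits at time $t$ equal one. Lemma 1 applies with $\beta=\mu^{n-1}$.

For (a), take $\mu^n=1/T$. Then $U_t$ is the indicator of $M_t$, and $V=1-(1-1/T)^T$.

For (b), take $\mu^n=\ln(4n)/T$. Stopping at the first $M_t$ shows that $n-\frac14\le V\le n$, so the policy earns at least $n-\frac34$. Since $\mathbb EU_\sigma\le n-1+\Pr(M_\sigma)$, it has $\Pr(M_\sigma)\ge\frac14$. Finally, $\beta\le\ln(4n)/T^{1-1/n}$. $\square$

A sublinear upper bound is impossible if either structural assumption is simply dropped.

**THEOREM 2.** *Let $n=2$.*

*(a) There is a problem with independent agents and nonmonotone utility in which $V\ge1-1/e$ and every policy has $\mathbb EU_\sigma\le2(\mathbb EN+1)/T$.*

*(b) There is a problem with monotone utility and $I(\omega_1;\omega_2)\le\ln T$ in which $V\ge\frac12+\frac1{2e}$ and every policy has $\mathbb EU_\sigma\le\frac12+(2\mathbb EN+3)/(2T)$.*

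PROOF. At each step give the agents independent uniform elements of $\{1,\dots,T\}$, and let $M_t$ be the event that they match. For (a), take these elements as the qualities, let $U_t$ be the indicator of $M_t$, and apply Lemma 1.

For (b), let $\kappa$ be the time of the first match, or $T$ if there is none. At time $t$, agent 1 also learns whether $\kappa<t$. The mutual information is at most the entropy of $\kappa$, which is at most $\ln T$. Put
$$U_t=q_1^t=\begin{cases}0&t>\kappa,\\ 1&t=\kappa=T,\\ 1/2&\text{otherwise.}\end{cases}$$
Stopping at $\kappa$ earns $\frac12+\frac12(1-1/T)^{T-1}\ge\frac12+\frac1{2e}$.

The additional observation is $\mathcal F_{t-1}$-measurable, so Lemma 1 still gives $\Pr(M_\sigma)\le2(\mathbb EN+1)/T$. Let $w=\Pr(\sigma=\kappa=T)$. For $t<T$, the event $\{\sigma\ge t,\kappa\ge t\}$ is independent of $M_t$ and has probability at least $w$. Thus $\Pr(\kappa=t\le\sigma)\ge w/T$. Summing over $t<T$ gives
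$$\Pr(\kappa<\sigma)\ge w-1/T-\Pr(M_\sigma).$$
The claim follows from $\mathbb EU_\sigma=\frac12+\frac12w-\frac12\Pr(\kappa<\sigma)$. $\square$

## 4. LOCAL MONITORING

This section shows how agents can detect, from local observations alone, that a shared forecast has become stale. It then constructs the objects that they will forecast.

### 4.1 Tracking a Hypothetical Conversation

*Definition 2.* A *transcript* is a random variable $\Pi$ whose conditional density given $\omega$, with respect to a fixed $\sigma$-finite measure, has the form $\prod_i f_i(\pi,\omega_i)$ with $f_i\ge0$.

The record of a conversation among agents who know their complete sequences has this form. This is the standard rectangle property [3]. We use three immediate consequences of the definition.

- Conditional on a transcript, the agents remain independent.
- Integrating out independent private coins preserves the product form.
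- If we append to a transcript a second one, whose factors may depend on the first, the result is a transcript.

Let $\Pi$ be a transcript, and let $\Pi_1,\dots,\Pi_T$ be transcripts that are functions of $\Pi$.

*Definition 3.* A *tracker* with tolerance $\eta$ works as follows. At time $t$, let $s<t$ be the last time it fired, or $0$ if it has not fired. Define
$$\Delta_i=\mathrm{TV}\big(\mathcal L(\Pi_t\mid\mathcal F_s\vee\mathcal F^i_t),\ \mathcal L(\Pi_t\mid\mathcal F_s)\big).$$
Agent $i$ fires the tracker if $\Delta_i>\eta/n$, and does not fire it if $\Delta_i\le\eta/(2n)$. In between, it follows any deterministic rule based on $s$, $t$ and $\mathcal F_s\vee\mathcal F_t^i$. Every firing calls a synchronization.

Two things could go wrong. Individually harmless observations might together change the forecast. Conversely, one agent's alarm might be cancelled by the others' observations, so that the synchronization teaches nothing. The next lemma controls both effects.

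**LEMMA 2.** *(a) If the tracker does not fire at $t$, then $\mathrm{TV}(\mathcal L(\Pi_t\mid\mathcal F_t),\mathcal L(\Pi_t\mid\mathcal F_s))\le\eta$.*

*(b) The expected number of firings is at most $48n^2\eta^{-2}I(\Pi;\omega)$.*

PROOF. For any transcript, put $f_{i,t}(\pi)=\mathbb E[f_i(\pi,\omega_i)\mid\mathcal F_t^i]$. By independence, its density given $\mathcal F_t$ is $\rho_t=\prod_if_{i,t}$. On $\{\rho_s>0\}$ define $x_{i,t}=f_{i,t}/f_{i,s}$. On this set, the density given $\mathcal F_s\vee\mathcal F_t^i$ is $\rho_sx_{i,t}$, and $\rho_t=\rho_s\prod_ix_{i,t}$.

For (a), apply this notation to $\Pi_t$. Since $(1-\prod_ix_i)_+\le\sum_i(1-x_i)_+$ for nonnegative numbers,
$$\mathrm{TV}(\rho_t,\rho_s)=\int\rho_s\Big(1-\prod_ix_{i,t}\Big)_+\le\sum_i\int\rho_s(1-x_{i,t})_+=\sum_i\Delta_i\le\eta .$$

For (b), apply the notation to $\Pi$. Condition on a joint history through a time $s$ that is $0$ or a firing time. Let $\theta$ be the next firing time, or $T$ if there is none.

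Fix $\pi$ with $\rho_s(\pi)>0$. The processes $(x_{i,t})_{t\ge s}$ are independent nonnegative martingales starting at one. The product of any subset of them is therefore a martingale for $(\mathcal F_t)$. Write
$$x_i=x_{i,\theta},\qquad X=\prod_ix_i,\qquad Y_i=\prod_{k\ne i}x_k .$$
Optional stopping gives $\mathbb EX=\mathbb EY_i=1$.

Let $\phi(x)=x\ln x-x+1\ge0$, with $\phi(0)=1$. The identity $\sum_iY_i\phi(x_i)=X\ln X-nX+\sum_iY_i$ yields
$$\mathbb E\sum_iY_i\phi(x_i)=\mathbb E\,\phi(X).\tag{1}$$
Next we claim that, pointwise,
$$\max_i(1-x_i)_+^2\le8\phi(X)+4\sum_iY_i\phi(x_i).\tag{2}$$
Indeed, $\phi(x)\ge(1-x)^2/2$ on $[0,1]$. If $X<1/2$, this gives $8\phi(X)\ge1$. If $X\ge1/2$ and $x_i<1$, then $Y_i\ge1/2$, so $4Y_i\phi(x_i)\ge(1-x_i)^2$.

Suppose agent $i$ fires at $\theta$. Passing from $\Pi$ to a function of $\Pi$ cannot increase total variation, so $\int\rho_s(1-x_i)_+>\eta/(2n)$. Jensen's inequality, (2) and (1) give
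$$\frac{\eta^2}{4n^2}\Pr(\text{another firing occurs})\le\mathbb E\int\rho_s\max_i(1-x_i)_+^2\le12\,\mathbb E\int\rho_s\phi(X)=12\,\mathbb E\,\mathrm{KL}(\rho_\theta\|\rho_s).$$
Since $\mathbb E\rho_\theta=\rho_s$ under our conditioning,
$$\mathbb E\,\mathrm{KL}(\rho_\theta\|\rho_s)=\mathbb E\,\mathrm{KL}(\rho_\theta\|\rho_0)-\mathrm{KL}(\rho_s\|\rho_0).$$
All terms are finite because $\omega$ takes finitely many values. Now remove the conditioning and sum over successive firings. The differences telescope to $\mathbb E\,\mathrm{KL}(\rho_T\|\rho_0)=I(\Pi;\omega)$. $\square$

### 4.2 Conversations That Reveal Little

Lemma 2 charges only for the information in a transcript, so its length is irrelevant. We first test a conjunction, using a variant of the continuous-clock protocol of Braverman et al. [6].

**LEMMA 3.** *Suppose two agents hold independent bits $B,B'$ with means $0<\alpha\le\beta$. There is a transcript that determines $BB'$ and has mutual information at most $\alpha(4+2\ln(\beta/\alpha))$ with $(B,B')$.*

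PROOF. Put $c=\alpha/\beta$. The first agent sets $\xi=0$ if $B=1$, and otherwise draws $\xi$ uniformly from $(0,1)$. The second sets $\zeta=0$ if $B'=1$, and otherwise draws $\zeta$ uniformly from $(0,c)$. The output is $*$ if $\xi=\zeta=0$. Otherwise it is the larger number together with its owner.

The density at $(1,z)$ is the density of $\xi$ at $z$ times the probability that $\zeta<z$. The case $(2,z)$ is symmetric, and the mass at $*$ is $BB'$. So the output is a transcript, and it determines $BB'$.

Let $P_{bb'}$ be its law given the bits. The law $P_{00}$ has density $\min(1,z/c)$ at $(1,z)$, and density $z/c$ at $(2,z)$ for $z<c$. Hence
$$\mathrm{KL}(P_{10}\|P_{00})=\frac1c\int_0^c\ln\frac1z\,dz=1+\ln\frac1c,\qquad \mathrm{KL}(P_{01}\|P_{00})=\int_0^c\ln\frac cz\,dz=c .$$
Mutual information is at most the average divergence from any fixed law. Using $(1-\alpha\beta)P_{00}+\alpha\beta P_{11}$ as that law gives the bound
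$$\alpha\beta\ln\frac e{\alpha\beta}+\alpha\Big(1+\ln\frac\beta\alpha\Big)+\beta c ,$$
where the first term bounds the binary entropy of $\alpha\beta$. That term is at most $\alpha(2+\ln(\beta/\alpha))$, because $\beta(1+2\ln(1/\beta))\le2$. Also $\beta c=\alpha$. $\square$

An *upper set* is a set of quality vectors that is closed under increasing coordinates. Put $K_n=n^2(17+2\ln2n)$.

**LEMMA 4.** *Let the agents hold independent finite-valued qualities $q_i$. Let $A$ be an upper set with $\Pr(\vec q\in A)\le p^n$, where $0\le p\le1$. There is a transcript, depending on $\omega$ only through $\vec q$, that almost surely determines whether $\vec q\in A$ and has information at most $K_np$ about $\omega$.*

PROOF. If $p=0$, use the empty transcript. Otherwise, given $q_i=x$, agent $i$ privately draws a *quantile* $v_i$ uniformly between $\Pr(q_i>x)$ and $\Pr(q_i\ge x)$. The quantiles are independent and uniform on $(0,1)$, and $q_i$ is a nonincreasing function of $v_i$.

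*First stage.* For each ordered pair $i\ne k$ and each integer $m\ge0$ with $2^mp\le1$, use Lemma 3, with fresh coins, to test whether
$$v_i\le2^{-m}p\quad\text{and}\quad v_k\le2^{m+1}p .$$

We claim that some test succeeds whenever $\vec q\in A$. In that case the whole box below $\vec v$ maps into $A$, so $\prod_iv_i\le p^n$. Let $v_i\le v_k$ be the two smallest quantiles. Then $v_i\le p$ and $v_iv_k^{n-1}\le p^n$. Take the least $m\ge0$ with $v_k\le2^{m+1}p$. If $m=0$, the corresponding test succeeds. Otherwise $2^mp<v_k<1$, so the test is on our list and $v_i\le2^{-m(n-1)}p\le2^{-m}p$. This proves the claim.

If all tests fail, we conclude that $\vec q\notin A$. The tests are conditionally independent given $\vec v$, so their joint information is at most the sum of their separate bounds:
$$n^2\sum_{m\ge0}2^{-m}p\,\big(4+2(2m+1)\ln2\big)\le17n^2p .$$

*Second stage.* This stage is reached only if some $v_i\le p$, which has probability at most $np$. It proceeds in rounds. In each round the agents draw fresh quantiles for their conditional laws given the transcript so far, and announce $\lceil2nv_i\rceil$. This identifies a uniformly random cell in a grid of $(2n)^n$ cells. The stage ends unless both $A$ and its complement still have positive conditional probability.

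Partition the cells into at most $n(2n)^{n-1}$ chains in the direction $(1,\dots,1)$. By monotonicity, each chain contains at most one undecided cell. Each round therefore ends the stage with probability at least $1/2$, and reveals at most $n\ln2n$ nats. The stage contributes at most $2n^2p\ln2n$. $\square$

## 5. GLOBAL MONITORING

A *schedule* is a deterministic rule for calling synchronizations in a run that continues until time $T$. Its *cost* is its expected number of synchronizations. Several schedules can be run side by side at no more than the sum of their costs, since each synchronization shows everyone which schedules called it.

### 5.1 Checkpoints

Fix $0<\varepsilon<1$ and events $O_t\in\mathcal F_t$. We call $t$ an *opportunity* when $O_t$ occurs. The main example is $O_t=\{U_t\ge a\}$.

*Definition 4.* A schedule *catches* $(O_t)$ if, for every $t$, on the event $O_t$,
$$\Pr(\text{some opportunity }u\ge t\text{ is a synchronization time}\mid\mathcal F_t)\ge1-\varepsilon .$$

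The team may thus miss the moment at which the central controller stops, provided it synchronizes later when comparable utility is available.

Assign each time a publicly known *rank* $r_t\in\{0,1,2,\dots\}$. Let $E_t$ be the event that $t$ is an opportunity and no later opportunity has a higher rank. Put
$$\delta_j=\frac{\varepsilon}{(j+1)(j+2)} .$$
Call $t$ a *checkpoint* if $\Pr(E_t\mid\mathcal F_t)>\delta_{r_t}$. Every checkpoint is an opportunity.

**LEMMA 5.** *On $O_t$, the conditional probability given $\mathcal F_t$ that $\{t,\dots,T\}$ contains no checkpoint is at most $\varepsilon/(r_t+1)$.*

PROOF. We use backward induction. The claim is trivial when $t$ is a checkpoint, and an opportunity at time $T$ is always one. Otherwise, except with conditional probability $\delta_{r_t}$, there is a later opportunity of higher rank. The first such opportunity is a stopping time, so the induction hypothesis applies there. The probability in question is at most
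$$\delta_{r_t}+\frac\varepsilon{r_t+2}=\frac\varepsilon{r_t+1}.\qquad\square$$

Each checkpoint is defined by a single forecast of a hindsight event, with no recursion. This is what allows us to apply Lemma 2.

**LEMMA 6.** *Suppose that for each rank $j$ in use there is a transcript $\Pi^j$, together with transcripts $\Pi_t^j$ that are functions of it, such that $\Pi_t^j$ almost surely determines $E_t$ whenever $r_t=j$. Put $I_j=I(\Pi^j;\omega)$ and $m_j=\sum_{t:r_t=j}\Pr(E_t)$. Then some schedule catches $(O_t)$ at cost at most*
$$\sum_j\Big(\frac{432n^2I_j}{\delta_j^2}+\frac{3m_j}{\delta_j}\Big).\tag{3}$$

PROOF. For each $j$, run a tracker for $\Pi^j$ with tolerance $\delta_j/3$. In addition, synchronize at every time $t$ of rank $j$ for which
$$\Pr(E_t\mid\mathcal F_s)>2\delta_j/3,\tag{4}$$
where $s$ is that tracker's last firing before $t$. All agents can evaluate this condition.

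Suppose the tracker does not fire at a time $t$ of rank $j$. By Lemma 2(a), the probabilities $\Pr(E_t\mid\mathcal F_t)$ and $\Pr(E_t\mid\mathcal F_s)$ differ by at most $\delta_j/3$. So if $t$ is a checkpoint, (4) holds. Every checkpoint is therefore a synchronization time, and by Lemma 5 the schedule catches $(O_t)$.

Conversely, if (4) holds without a firing, then $\Pr(E_t\mid\mathcal F_t)>\delta_j/3$. By Markov's inequality, the expected number of such times is at most $3m_j/\delta_j$. Lemma 2(b) bounds the firings. $\square$

We now draw the ranks independently with $\Pr(r_t\ge j)=2^{-j}$, as in a skip list [15]. Put
$$T_j=2^{-j}T,\qquad \lambda=\Pr\Big(\bigcup_tO_t\Big).$$
The *$j$-scan* visits the times of rank at least $j$ in decreasing order, and halts after it meets an opportunity of rank greater than $j$. For a time $t$ of rank $j$, the event $E_t$ holds exactly when the scan visits $t$ and finds an opportunity there.

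Let $Z_j$ be the number of opportunities that the scan meets. Given $\omega$, each opportunity met halts the scan with probability $1/2$. The expected number of times of rank at least $j$ is $T_j$. Averaging over both $\omega$ and the ranks, we obtain
$$\mathbb E\,m_j\le\mathbb EZ_j\le\lambda\min(2,T_j).\tag{5}$$

**LEMMA 7.** *If $O_t=\{\vec q^{\,t}\in A_t\}$ for upper sets $A_t$, then some schedule catches $(O_t)$ at cost $O(n^5\varepsilon^{-2}T^{1-1/n}\lambda^{1/n})$.*

PROOF. Build $\Pi^j$ by carrying out the $j$-scan. On visiting $t$, let $h_t$ be the conditional probability of $O_t$ given the transcript so far. The agents are still independent under this conditioning, so Lemma 4 decides $O_t$ with $p=h_t^{1/n}$. Let $\Pi_t^j$ be the part produced at times $t$ and later. This is an initial segment of the conversation, so it is a transcript. It determines $E_t$ when $r_t=j$.

The expected sum of $h_t$ over visited times equals $\mathbb EZ_j$. The chain rule, Hölder's inequality and (5) give
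$$\mathbb E\,I_j\le K_n\,\mathbb E\!\!\sum_{t\text{ visited}}\!\!h_t^{1/n}\le K_nT_j^{1-1/n}(\mathbb EZ_j)^{1/n}\le2K_nT_j^{1-1/n}\lambda^{1/n}.$$
By (5) we also have $\mathbb E\,m_j\le2T_j^{1-1/n}\lambda^{1/n}$.

Since $n\ge2$, we have $T_j^{1-1/n}\le2^{-j/2}T^{1-1/n}$. The series $\sum_j(j+2)^42^{-j/2}$ converges, and $K_n=O(n^3)$. So the average of (3) over the ranks satisfies the claimed bound. Fix ranks that do no worse than the average. $\square$

### 5.2 Matching the Central Controller

**THEOREM 3.** *For every monitoring problem with independent agents and nonnegative monotone utility, and every $0<\varepsilon<1$, there is a deterministic policy with*
$$\mathbb EU_\sigma\ge(1-\varepsilon)V,\qquad \mathbb EN\le C\,n^6\varepsilon^{-4}\,T^{1-1/n},$$
*where $C$ is an absolute constant.*

PROOF. We may assume $V>0$. Define *levels* $a_\ell=\varepsilon V(1+\varepsilon)^\ell$ for $\ell\ge0$, up to the largest possible utility. For each level, run the schedule of Lemma 7 for the events $\{U_t\ge a_\ell\}$.

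Let $\lambda_\ell$ be the probability that the utility ever reaches $a_\ell$. Stopping the first time it does so shows that $a_\ell\lambda_\ell\le V$. Hence
$$\sum_\ell\lambda_\ell^{1/n}\le\sum_{\ell\ge0}\min\Big(1,\frac1{\varepsilon(1+\varepsilon)^\ell}\Big)^{1/n}=O\Big(\frac{n+\ln(1/\varepsilon)}\varepsilon\Big).$$
Together with Lemma 7, this bounds $\mathbb EN$.

Let $\tau$ be an optimal centralized stopping time. Let $a^*$ be the largest level not exceeding $U_\tau$, or $0$ if there is none. In both cases $a^*\ge(U_\tau-\varepsilon V)/(1+\varepsilon)$.

The team stops at the first synchronization $u$ with $u\ge\tau$ and $U_u\ge a^*$, and at $T$ if there is none. The agents can check this condition, because a synchronization reveals the joint history.

The event $\{\tau=t,\,a^*=a_\ell\}$ belongs to $\mathcal F_t$ and implies $U_t\ge a_\ell$. On this event, Definition 4 gives $U_\sigma\ge a_\ell$ with conditional probability at least $1-\varepsilon$. Since utility is nonnegative,
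$$\mathbb EU_\sigma\ge(1-\varepsilon)\,\mathbb Ea^*\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}V\ge(1-3\varepsilon)V .$$
Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. $\square$

By Theorem 1(a), the dependence on $T$ is optimal for every fixed $n$ and $\varepsilon$.

These results also locate the price at which communication starts to matter in the worst case. The objective in [7] is $\mathbb E[U_\sigma-C_GN]$, where $C_G$ is the cost of a synchronization. Let $W$ be its optimum, and for $V>0$ put $x=C_GT^{1-1/n}/V$.

**COROLLARY 1.** *Under the assumptions of Theorem 3, $W\ge\big(1-O((n^6x)^{1/5})\big)V$. In the problem of Theorem 1(a), if $x\ge2n$ then $W\le2nV/T^{1-1/n}$.*

PROOF. The first claim is trivial unless $0<n^6x<1$. In that case take $\varepsilon=(n^6x)^{1/5}$ in Theorem 3. For the second, $V>1/2$ gives $C_G\ge n/T^{1-1/n}$. Theorem 1(a) then gives $W\le n/T^{1-1/n}$. $\square$

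### 5.3 Computing the Policy

We now return to the original model, where histories cannot be exchanged. We count real arithmetic operations, comparisons and uniform random draws at unit cost.

**THEOREM 4.** *Consider a Markov problem with independent agents and nonnegative monotone utility, given by rational transition and utility tables. Suppose that a synchronization reveals only the current quality vector. A randomized algorithm, running in expected time polynomial in the input length and $1/\varepsilon$, outputs a policy that satisfies the bounds of Theorem 3 with a larger constant $C$. The expectations in those bounds include the algorithm's coins. At run time, monitoring decisions are table look-ups, and stopping decisions take polynomial time.*

PROOF. Compute $V$ and $\tau$ by dynamic programming on the joint chain, whose state space is no larger than the utility table. Assume $V>0$. The number $L$ of levels is polynomial. Draw the ranks at random.

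In Lemma 7, replace $h_t^{1/n}$ by the least integer power of two that is at least $\max(h_t^{1/n},1/(LT))$. This at most doubles the bound on $\mathbb EI_j$ and adds $2K_n2^{-j}/L$ to it. Summed over ranks and levels, the added terms contribute $O(n^5\varepsilon^{-2})$ synchronizations. Each use of Lemma 4 now involves $O(n^2\log(LT))$ tests and at most two further rounds in expectation.

*Monitoring.* Agent $i$'s factor for $\Pi_t^j$ has the form $\prod_{u\ge t}g_{i,u}(\pi,q_i^u)$. Each $g_{i,u}$ is obtained by integrating step functions over quantile intervals. The conditional laws used in the scan, and the conditional expectations of the factors, therefore follow from forward–backward recursions on the individual chains. So we can sample transcripts and evaluate their factors in expected polynomial time.

By the Markov property, the quantity $\Delta_i$ of a given tracker depends only on $(s,t,\vec q^{\,s},q_i^t)$. It is the mean of the variable $(1-f_{i,t}/f_{i,s})_+\in[0,1]$ under $\mathcal L(\Pi_t^j\mid\vec q^{\,s})$. There are polynomially many such means. By Hoeffding's inequality, we can estimate all of them to within $\eta/(4n)$, with total failure probability at most $\varepsilon/T$. Firing when the estimate exceeds $3\eta/(4n)$ then meets Definition 3. The possibility of failure costs at most an $\varepsilon$ fraction of the guarantee and one expected synchronization.

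The probabilities in (4) depend only on $(s,t,\vec q^{\,s})$, and dynamic programming gives them exactly. After a synchronization, the tables and the current quality vector tell everyone which trackers fired. Thus the schedule needs no exchange of histories.

*Stopping.* The rule in Theorem 3 does use the history, so we supply a simulated one. Add a synchronization at $T$. Call the list of synchronization times and revealed vectors the *record*.

Between consecutive synchronizations, silence means that each agent's quality avoided certain sets, which the earlier record determines. Given the whole record, the unrevealed path segments are therefore independent. Each is a Markov chain conditioned on its endpoints and on avoiding those sets. Its law depends only on the record up to its right endpoint, and a backward recursion lets us sample it.

At each synchronization, agent 1 samples the latest segments for all agents, and applies the stopping rule to the accumulated simulated history. The simulated history and the record have the same joint law as the true history and the record. The two histories also agree at every synchronization. So the utility obtained has the same law as under the original rule. Rescaling $\varepsilon$ finishes the proof. $\square$

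## 6. HIDDEN QUALITIES AND OTHER UTILITIES

Monotonicity was used only to construct transcripts that reveal little. Other constructions give further results. Part (a) below addresses partial observability, which [7] left for future work. Part (b) turns any efficient hindsight protocol into a monitoring policy.

**THEOREM 5.** *Let the agents be independent and let utility lie in $[0,1]$. Monotonicity is not assumed. In each of the following cases, some policy has $\mathbb EU_\sigma\ge V-\varepsilon$ and the stated expected number of synchronizations.*

*(a) Agent $i$ has a hidden quality sequence $z_i$ with $Q$ possible levels at each time, the pairs $(z_i,\omega_i)$ are independent across agents, and $U_t=\mathbb E[G(\vec z^{\,t},t)\mid\mathcal F_t]$ for some $G$ with values in $[0,1]$. Then $\mathbb EN=O(T^{1-1/n})$, with a constant depending only on $n$, $Q$ and $\varepsilon$.*

*(b) For every set of times $R$ and every $a$, agents who know their complete sequences can decide whether $\max_{t\in R}U_t\ge a$ by a deterministic broadcast protocol of at most $H$ bits, where $H\ge1$. Then $\mathbb EN=O(n^2\varepsilon^{-3}H\log^6T)$.*

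PROOF. Use the levels $\varepsilon,2\varepsilon,\dots$ up to one. If a schedule catches the opportunities at each level, the stopping rule of Theorem 3 earns at least $(1-\varepsilon)(V-\varepsilon)\ge V-2\varepsilon$. We rescale $\varepsilon$ at the end.

For (a), let $b_i^t$ be agent $i$'s posterior on its hidden quality. Then
$$U_t=\sum_{\vec z}G(\vec z,t)\prod_ib_i^t(z_i).$$
Round each posterior entry down to a multiple of $\varepsilon/(nQ)$. The same formula then defines a utility $U_t'$ with $U_t-\varepsilon\le U_t'\le U_t$, so it suffices to treat $U'$.

There are at most $(1+nQ/\varepsilon)^{nQ}$ tuples of rounded posteriors. Fix a tuple and a level $a$. The event that this tuple occurs at time $t$ with $U_t'\ge a$ is either empty or a conjunction of $n$ local conditions. Lemma 7 applies with the indicators of those conditions as qualities. Running these schedules for all tuples and levels catches every level of $U'$.

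For (b), carry out the $j$-scan by repeated binary search for the latest remaining opportunity of rank at least $j$. Each search takes $O(H\log T)$ bits. There are at most $Z_j+1$ searches, and there are none if no time has rank at least $j$. The information in the resulting transcript is at most its expected length, so (5) gives
$$\mathbb EI_j=O(H\log T)\min(1,T_j).$$
Apply Lemma 6 with $\Pi_t^j=\Pi^j$. Since $\sum_j(j+2)^4\min(1,T_j)=O(\log^5T)$, summing over the at most $1/\varepsilon$ levels gives the bound. $\square$

For example, suppose utility is any function of time and the observed qualities, and each quality climbs through at most $Q$ levels. In hindsight each agent can announce when it reached each level, so $H=O(nQ\log T)$. For fixed $n$, $Q$ and $\varepsilon$, polylogarithmically many synchronizations then suffice. This holds whatever additional private evidence the agents have about their future progress.

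## 7. RELATED WORK

Deliberation scheduling and decision-theoretic metareasoning go back to Dean and Boddy [10] and Russell and Wefald [16]. Hansen and Zilberstein solved the single-agent monitoring problem by dynamic programming [13]. Carlin and Zilberstein introduced the decentralized problem [7], deriving its hardness from that of decentralized detection [17]. Communication in decentralized MDPs was studied by Goldman and Zilberstein [12] and Becker et al. [4]. These works concern how to find a good policy at a given communication cost. We know of no earlier sublinear bound on the synchronizations needed to approach the centralized optimum under the assumptions of Theorem 3.

The closest quantitative results concern set disjointness, where all inputs are available at the start. For two parties with independent inputs, Babai, Frankl and Simon proved bounds of $\Omega(\sqrt T)$ and $O(\sqrt T\log T)$ bits [2]. Bottesch, Gavinsky and Klauck removed the logarithm [5]. Dershowitz, Oshman and Roth obtained $\tilde\Theta(T^{1-1/n}+n)$ for $n$ parties [11], and Oshman and Roth extended the analysis to finding the intersection [14].

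The exponent in our bounds is theirs. So is the idea behind Lemmas 4 and 7, that an unlikely conjunction of independent events has an unlikely member. The sparse random sets in Theorem 1 are the standard hard instances from this literature. Our contribution is the passage from hindsight to sequential decisions (Lemmas 2, 5 and 6), together with the treatment of arbitrary monotone utilities.

The two settings differ sharply under correlation. Two-party disjointness with mutual information $k$ costs $\Theta(\sqrt{T(k+1)})$ bits [5]. By Theorem 2(b), mutual information $\ln T$ can already force linearly many synchronizations.

Several tools are borrowed. The product form of transcripts is central to information complexity [3], Lemma 3 adapts the protocol of [6], and the random ranks come from skip lists [15]. Charging communication to the movement of a belief martingale appears in Aaronson's work on agreement [1]. Distributed functional monitoring also uses local alarms, to maintain a statistic of the data seen so far [9]. In the centralized setting, Chen and Goldberg approximate optimal stopping by nested forecasts of hindsight quantities [8]. They address computation rather than communication.

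## 8. CONCLUSIONS AND FUTURE WORK

For a fixed number of independent agents with free local monitoring and nonnegative monotone utility, $\Theta(T^{1-1/n})$ expected synchronizations are necessary and sufficient, in the worst case, to obtain any fixed fraction strictly between zero and one of the centralized optimum. The monitoring schedule does not need to know the optimal stopping rule. It needs only to notice when an opportunity may be the last of its kind.

Three questions remain. First, a synchronization may carry a long message, and we do not know whether $\tilde O(T^{1-1/n})$ *bits* suffice regardless of the number of quality levels. Second, we have not optimized the dependence on $n$ and $\varepsilon$, and our upper bound gives no saving once $n$ is of order $\log T$. Third, when local monitoring is also costly, the best trade-off between local and global observations is open.
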